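# The Exact Bandwidth for Recovering $s$ Spikes from Any $2s$ Mirrored Frequencies, for Large $s$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider complex measures with at most $s$ atoms in $[0,\Lambda]$, observed through their Fourier transform at $2s$ mirrored frequencies $\pm v_1,\dots,\pm v_s\in[-\Omega,\Omega]$. Fewer frequencies never determine all such measures. We ask how large $\Lambda\Omega$ may be before the placement of the frequencies starts to matter.

For all sufficiently large $s$, we prove that every mirrored placement determines every such measure if and only if $2\pi\Lambda\Omega\le j_s$, where $j_s$ is the first positive zero of the Bessel function $J_{s-1/2}$. The same threshold governs phase retrieval from the intensity and interference measurements of the complete graph on these frequencies. It also governs the recovery of real measures from $s$ arbitrary positive frequencies. The proof reduces the question to the non-vanishing of a family of Hankel determinants, which we establish by steepest descent, uniformly in the frequencies.

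# Chapter 1. Introduction

## 1.1 Background

Let $S_{[0,\Lambda],s}$ be the set of measures $\mu=\sum_{k=1}^s c_k\delta_{t_k}$ with $c_k\in\mathbb C$ and $t_k\in[0,\Lambda]$, and let $\widehat\mu(v)=\sum_k c_ke^{-2\pi ivt_k}$. In the phase retrieval design of Abouserie and Bodmann [1, 2], frequencies $V\subset[-\Omega,\Omega]$ form the vertices of a graph $\Gamma$. One measures $|\widehat\mu(v)|^2$ at each vertex, and $|\widehat\mu(v)-\widehat\mu(w)|^2$ and $|\widehat\mu(v)-i\widehat\mu(w)|^2$ on each edge $\{v,w\}$. The aim is to find the class $[\mu]$ of $\mu$ modulo unimodular constants.

An attractive feature of their injectivity theorem is that the vertices may be placed anywhere. This comes from Tijdeman's bound on the roots of $\widehat\mu$ [17]. It shows that the sampling map $\phi_V\mu=(\widehat\mu(v))_{v\in V}$ is injective when $s>\Lambda\Omega$ and $|V|>(2+12/\ln(2s/\Lambda\Omega))s$.

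At least $2s$ frequencies are needed, and it is natural to ask for which bandwidths this minimal number works wherever the frequencies are placed. A bound of Pólya and Szegő [16, Part III, Problem 206] allows a difference of two signals at most $2s-1+2\Lambda\Omega$ roots in $[-\Omega,\Omega]$. Hence $\Lambda\Omega<1/2$ is sufficient. On the other hand, $2s$ equispaced frequencies filling $[-\Omega,\Omega]$ work as long as $\Lambda\Omega<s-1/2$.

We determine the exact threshold, for large $s$, among the *mirrored* sets
$$V=\{\pm v_1,\dots,\pm v_s\},\qquad 0<v_1<\dots<v_s\le\Omega .$$
For real measures this is no restriction on positive frequencies, since $\widehat\mu(-v)=\overline{\widehat\mu(v)}$.

The closest earlier work concerns the *critical length* of a translation-invariant function space. This is the supremum of the lengths of intervals on which each nonzero member has fewer roots than the dimension. Carnicer, Mainar and Peña computed it for cycloidal spaces [5]. For the span of $y^k\cos y$ and $y^k\sin y$, $k<s$, they showed that it is at most $j_s$ and conjectured equality [6]. Kounchev and Render proved the case $s=3$ [11]. These results each concern one family of frequencies, whereas we need the minimum over all choices.

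The determinants that arise also govern rational interpolation of the exponential. Wielonsky [18] and Claeys and Wielonsky [7] analyzed the diagonal case, for nodes growing sublinearly with the degree, by the Deift–Zhou method [9]. We use their Riemann–Hilbert formulation. Our nodes grow linearly, at the critical rate, and we need every ratio of degrees. A related question, on a zero-free region of unspecified size for the Harish-Chandra–Itzykson–Zuber integral, is studied in [10, 13].

Our contributions are as follows. Throughout, $s_0$ is an absolute constant, which our proof does not make explicit.

(1) **Number of roots.** For $s\ge s_0$ and any $\tau_1,\dots,\tau_s\in[0,1]$, a nonzero solution of $\prod_k(d^2/dy^2+\tau_k^2)g=0$ has at most $2s-1$ roots in any interval shorter than $j_s$ (Theorem 3.3.1). Thus the space considered in [6] has the least critical length among all these spaces, and that length is $j_s$.

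(2) **Exact threshold for injectivity.** For $s\ge s_0$, every mirrored set of $2s$ frequencies determines every $\mu\in S_{[0,\Lambda],s}$ if and only if $2\pi\Lambda\Omega\le j_s$. The same holds for real measures, and for phase retrieval with the complete graph (Theorem 4.1.2). Since $j_s\sim s$, freedom of placement costs an asymptotic factor of exactly $2\pi$ compared with equispaced sampling.

## 1.2 Outline

Section 1.3 reduces the count of roots to Hankel determinants. Chapter 2 constructs a phase function and contours for them. The main step there is a monotonicity argument in the size of the determinant, which treats all frequency distributions at once. Chapter 3 shows that the determinants do not vanish, and Chapter 4 returns to measures.

## 1.3 Preliminaries

### 1.3.1 Essentials of Chebyshev spaces

Put $N=2s$. For $\tau\in[0,1]^s$ define
$$P(\xi)=\prod_{k=1}^s(\xi^2+\tau_k^2),\qquad f(y)=\frac1{2\pi i}\oint\frac{e^{y\xi}}{P(\xi)}\,d\xi,\qquad D_m(y;\tau)=\det\big(f^{(k+l)}(y)\big)_{k,l=0}^{m-1},$$
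where the contour surrounds the roots of $P$. Let $\mathcal E_\tau$ be the solution space of $P(d/dy)g=0$. The function $f\in\mathcal E_\tau$ has a root of order $N-1$ at $0$, with $f^{(N-1)}(0)=1$. So $f,\dots,f^{(N-1)}$ is a basis of $\mathcal E_\tau$, and $D_m$ is the Wronskian of its first $m$ members. These Wronskians are also the starting point of [6].

**Theorem 1.3.1** (Pólya [15]). *Let $g_1,\dots,g_N$ be smooth real functions on an interval, and suppose the Wronskian of $g_1,\dots,g_m$ has no root there for each $m\le N$. Then every nontrivial linear combination has at most $N-1$ roots in the interval, counted with multiplicity.*

Complex coefficients are covered by taking real and imaginary parts.

**Lemma 1.3.2.** *Let $y>0$.*

(i) *$D_N(y;\tau)\neq0$. For $0<m<N$, $D_m(y;\tau)=0$ if and only if $D_{N-m}(y;\tau)=0$.*

(ii) *For $y\le j_s$, $D_m(y;\tau)=0$ if and only if $D_m(j_s;y\tau/j_s)=0$.*

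(iii) *$D_1(y;\tau)>0$ for $y\le j_s$, unless $y=j_s$ and $\tau=(1,\dots,1)$. For this $\tau$, the function $f$ changes sign at $j_s$.*

*Proof.* The Wronskian of a basis does not vanish. Next, $D_m(y;\tau)=0$ says that a nonzero $g\in\mathcal E_\tau$ has roots of order at least $N-m$ at $0$ and at least $m$ at $y$. Since $P$ is even, $g(y-\cdot)\in\mathcal E_\tau$, which gives (i). Rescaling the variable gives (ii).

For (iii), expand $1/P=\sum_{r\ge0}h_r(\xi^2+1)^{-s-r}$ on a large circle. Here $h_r\ge0$ is the complete symmetric polynomial of degree $r$ in the numbers $1-\tau_k^2$. This gives
$$f(y)=\sum_{r\ge0}h_r\frac{\sqrt\pi}{(s+r-1)!}\Big(\frac y2\Big)^{s+r-1/2}J_{s+r-1/2}(y).$$
The first positive zero of $J_\nu$ is simple and increases strictly with $\nu$ [12, §10.21]. Also $h_0=1$, and $h_1>0$ unless $\tau=(1,\dots,1)$. The claim follows. □

### 1.3.2 Essentials of Airy determinants

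Let $\iota=-2.338\ldots$ be the largest root of the Airy function $\operatorname{Ai}$. By [12, §10.21],
$$j_s=\frac N2-\iota\Big(\frac N4\Big)^{1/3}+O(1).\tag{1.1}$$
Put $A_m(t)=\det(\operatorname{Ai}^{(k+l)}(t))_{k,l=0}^{m-1}$ and $A_0=1$. These are tau functions of the second Painlevé equation [14], and identity (1.2) below is standard in that theory.

**Lemma 1.3.3.** *If $m\ge2$ and $t\ge\iota$, then $A_m(t)\ne0$.*

*Proof.* $A_m$ is the Hankel determinant of the weight $w=e^{\zeta^3/3-t\zeta}/2\pi i$ on the path from $\infty e^{-i\pi/3}$ to $\infty e^{i\pi/3}$. Laplace's method gives $A_m\sim C_mt^{-m^2/4}e^{-\frac23mt^{3/2}}$ as $t\to\infty$, with $C_m\neq0$.

So for large $t$ the monic orthogonal polynomials $\pi_m$ exist, and $n_m=\int\pi_m^2w=A_{m+1}/A_m$. Their diagonal recurrence coefficients are $d_m=-n_m'/n_m$. Integration by parts gives
$$0=\int(\pi_m\pi_{m-1}w)'\,d\zeta=m\,n_{m-1}+(d_m+d_{m-1})n_m.$$
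Hence $(n_mn_{m-1})'=m\,n_{m-1}^2$, that is,
$$A_{m+1}'A_{m-1}-A_{m+1}A_{m-1}'=mA_m^2.\tag{1.2}$$
By analyticity, this holds for all $t$.

On any half-line $[t,\infty)$ free of roots of $A_{m-1}$, we obtain
$$\frac{A_{m+1}(t)}{A_{m-1}(t)}=-m\int_t^\infty \frac{A_m^2}{A_{m-1}^2}<0.$$
By induction, $A_m$ has no real root for even $m$. Likewise $A_3$ has no root in $(\iota,\infty)$, and at $\iota$ identity (1.2) reads $-A_3A_1'=2A_2^2\neq0$. Induction on $[\iota,\infty)$ now covers all odd $m\ge3$. □

# Chapter 2. The phase function

In this chapter, $\sigma$ is a conjugation-invariant probability measure on $I=[-i,i]$. We write $\langle\cdot\rangle$ for its average over $\lambda=i\tau\in I$, so that $\tau\in[-1,1]$ is a scalar here. We put
$$G(\xi)=\Big\langle\frac1{\xi-\lambda}\Big\rangle=\Big\langle\frac{\xi}{\xi^2+\tau^2}\Big\rangle .$$
There are two further parameters, $x=\frac12+\epsilon$ with $\epsilon\ge0$, and $\rho\in(0,\frac12]$. In Chapter 3, $\sigma$ will be the distribution of the roots of $P$, with $x=j_s/N$ and $\rho=m/N$.

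## 2.1 Choice of the branch points

Let
$$\mathcal A=\{(b,a):b\ge0,\ a>0,\ b^2+a^2/2>1\}.$$
For $(b,a)\in\mathcal A$, put $\beta=b+ia$. Let $\mathcal D\supset I$ be the plane with the two *slits* $\{b+it:|t|\ge a\}$ removed. On $\mathcal D$, take the principal root $R(\xi)=\sqrt{(\xi-b)^2+a^2}$, and define
$$X=\Big\langle\frac1{R(\lambda)}\Big\rangle,\qquad K=\Big\langle\frac{b-\lambda}{R(\lambda)}\Big\rangle,\qquad M(\xi)=\Big\langle\frac1{(\xi-\lambda)R(\lambda)}\Big\rangle .$$
The numbers $X$ and $K$ are real. Writing $R(i\tau)=p-iq$ with $p>0$, we have
$$pq=b\tau,\qquad \frac{b^2}{p^2}+\frac{a^2}{p^2+\tau^2}=1.\tag{2.1}$$
In particular, $p>1$ on $\mathcal A$.

**Lemma 2.1.1.** *If $\operatorname{Re}\xi\ge b$ and $\operatorname{Re}\xi>0$, then $\operatorname{Re}M(\xi)>0$.*

*Proof.* Pairing $\lambda$ with $\bar\lambda$ gives
$$M(\xi)=\Big\langle\frac p{p^2+q^2}\cdot\frac{\xi-\xi_\tau}{\xi^2+\tau^2}\Big\rangle,\qquad \xi_\tau=\frac{b\tau^2}{p^2}.$$
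For $\xi=c+it$ as in the statement, $0\le\xi_\tau<c$. Therefore
$$\operatorname{Re}\big[(\xi-\xi_\tau)(\bar\xi^2+\tau^2)\big]=(c-\xi_\tau)(c^2+\tau^2)+(c+\xi_\tau)t^2>0.\qquad\square$$

We choose $\beta$ to solve
$$X=x,\qquad K=1-2\rho.\tag{2.2}$$
For small $a$ and $b\ge\frac12$, expanding $1/R$ turns these equations into
$$x=G(b)-\tfrac14a^2G''(b)+O(a^4),\qquad 4\rho=-a^2G'(b)+O(a^4),\tag{2.3}$$
uniformly in $\sigma$.

**Lemma 2.1.2.** *There are absolute constants $\epsilon_0,C>0$ such that (2.2) has a solution in $\mathcal A$ whenever $\epsilon\le\epsilon_0$ and $C\epsilon^2<\rho\le\frac12$. It has $b>0$ exactly when $\rho<\frac12$. For $\epsilon=0$, the solution is unique and depends smoothly on $\rho\in(0,\frac12)$.*

*Suppose further that $\sigma_n\to\sigma$ weakly, $\epsilon_n\to0$ and $\rho_n\to\rho$. If $\rho>0$, the solutions converge to the solution for $(\sigma,\frac12,\rho)$. If $\rho=0$, then $a_n\to0$.*

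*Proof.* Differentiation gives
$$M(\beta)=-X_b+iX_a,\qquad K_b=-aX_a,\qquad K_a=aX_b.$$
By Lemma 2.1.1, $X_b<0$ for $b>0$. Along a level curve of $X$, we therefore have $dK/da=a|M(\beta)|^2/X_b<0$.

Put $b_0(a)=\sqrt{\max(0,1-a^2/2)}$ and $X_0(a)=X(b_0(a),a)$. The equation $X=x$ has a solution $b(a)>b_0(a)$ exactly when $X_0(a)>x$, and this solution is unique.

For $a\ge\sqrt2$, the function $X_0=\langle(a^2-\tau^2)^{-1/2}\rangle$ decreases. It equals $x$ at some $a^*\ge1/x$, and $K(0,a^*)=0$.

For $a\le\sqrt2$ and $b=b_0(a)$, (2.1) gives $1\le p\le\sqrt2$ and $|q|\le b/p$. On this range $p^2+p^{-2}\le2p$, so $p^2+q^2\le2p-a^2/4$. Consequently
$$X_0(a)\ge\tfrac12+\tfrac1{24}a^2\qquad(0<a\le\sqrt2).\tag{2.4}$$

Let $(a_1,a^*)$ be the maximal interval ending at $a^*$ on which $X_0>x$. By (2.4), $a_1^2\le24\epsilon$. Along the curve $b(a)$, the number $\rho=(1-K)/2$ increases continuously to $\frac12$.

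If $a_1=0$, it starts from $0$. Otherwise the curve starts at $b=b_0(a_1)=1+O(\epsilon)$, where (2.3) gives $G(1)=\frac12+O(\epsilon)$. Then
$$0\le-G'(1)=\Big\langle\frac{1-\tau^2}{(1+\tau^2)^2}\Big\rangle\le2G(1)-1=O(\epsilon),$$
so the starting value of $\rho$ is $O(\epsilon^2)$, again by (2.3). This proves existence. If $\epsilon=0$, then $a_1=0$ and every solution lies on this curve, which proves uniqueness and smoothness.

Finally, $X\ge\frac12$ forces $|\beta|\le3$. Any limit point of solutions satisfies the limiting equations. If it has $a=0$, then $K=1$ and $\rho=0$. If it has $a>0$, then it lies in $\mathcal A$ by (2.4), hence on the above curve for $(\sigma,\frac12)$, where $\rho>0$. □

For such a solution, put $Y=RM$. Then $Y-G$ is holomorphic in $\mathcal D$ and real on $\mathbb R$. Define
$$H(\xi)=\int_\beta^\xi(Y-G),\qquad U(\xi)=\Big\langle\log\Big|\frac{\xi-\lambda}{\beta-\lambda}\Big|\Big\rangle+\operatorname{Re}H(\xi).$$
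The function $U$ is upper semicontinuous and satisfies $U(\bar\xi)=U(\xi)$. Off $I$, it is locally the real part of $\Phi=\int_\beta^\xi Y$. We will use four properties.

**(P1)** As $\xi\to\infty$ with $\pm(\operatorname{Re}\xi-b)>0$,
$$Y=\pm\big(X-K/\xi+O(\xi^{-2})\big),\qquad U=\pm\big(X\operatorname{Re}\xi-K\log|\xi|\big)+O(1).$$

**(P2)** If $b>0$, then $U$ increases from $0$ along the left side of the upper slit. Indeed, $R=-i\sqrt{t^2-a^2}$ there, so $dU/dt=\sqrt{t^2-a^2}\operatorname{Re}M>0$.

**(P3)** If $b>0$, then $\partial U/\partial\operatorname{Re}\xi=R\operatorname{Re}M>0$ on the open segment from $\bar\beta$ to $\beta$.

**(P4)** For $\xi=\beta+re^{i\vartheta}$ with $-\frac{3\pi}2\le\vartheta\le\frac\pi2$,
$$\Phi=\tfrac23\sqrt{2a}\,M(\beta)\,r^{3/2}e^{i\pi/4+3i\vartheta/2}\,(1+O(r)).$$
Here $|\arg M(\beta)|<\frac\pi2$ if $b>0$, and $\arg M(\beta)=-\frac\pi2$ if $b=0$. This formula fixes our branch of $\arg\Phi$ near $\beta$.

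## 2.2 Estimates for small $\rho$

We rescale by $\xi=b+au$ and put
$$\mathsf M(u)=\frac{a^2M(b+au)}\rho,\qquad \mathsf U(u)=\frac{U(b+au)}\rho .$$
Then $d\mathsf U=\operatorname{Re}\big[\sqrt{1+u^2}\,\mathsf M\,du\big]$ and $\mathsf U(\pm i)=0$.

**Lemma 2.2.1.** *Let $\sigma_n$ be arbitrary, $\rho_n\to0$ and $\epsilon_n=o(\rho_n^{2/3})$. Along a subsequence, $\mathsf M_n(u)\to4(1+\alpha u)$ locally uniformly in $\mathbb C$, for some $\alpha\in[0,1/\sqrt2]$. For large $n$ in this subsequence, and in the limit, $\mathsf U$ decreases strictly along the segment from $i$ to $-1$.*

*Proof.* We may assume that $\sigma_n$ converges and that $b_n$ converges to a limit, which is at least $1$. We have $a_n\to0$. Dropping the index $n$, put $\kappa=-G'(b)$. Locally uniformly in $u$,
$$M(b+au)=\kappa-\tfrac12auG''(b)+O(a^2).$$
If $\lim\kappa>0$, then (2.3) gives the convergence with $\alpha=0$.

Otherwise, the formula $\kappa=\langle(b^2-\tau^2)/(b^2+\tau^2)^2\rangle$ shows that $b\to1$ and that $\sigma$ concentrates on $\pm i$. Hence $G''(b)\to-\frac12$. Taylor's formula at $b$, followed by (2.3), gives
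$$\tfrac12\le G(1)\le G(b)+(1+o(1))\kappa^2=x-\big(\tfrac18+o(1)\big)a^2+(1+o(1))\kappa^2 .$$
Thus $a^2\le(8+o(1))(\kappa^2+\epsilon)$, and (2.3) yields $\rho=O((\kappa^2+\epsilon)^{3/2})$. The hypothesis on $\epsilon$ now forces $\epsilon=o(\kappa^2)$, so $a\le(2\sqrt2+o(1))|\kappa|$. By (2.3) again, $\kappa>0$ and $4\rho\sim a^2\kappa$. The convergence follows with $\alpha=\lim a/(4\kappa)$.

On the segment from $i$ to $-1$, we have $\arg du=\frac{5\pi}4$ and $\arg\sqrt{1+u^2}\in[-\frac\pi8,0]$. Also $\arg(1+\alpha u)$ lies in a compact subset of $[0,\frac\pi4)$. The sum of the three arguments stays in a compact subset of $(\frac\pi2,\frac{3\pi}2)$, which proves the last claim. □

## 2.3 Construction of the contours

We need a path from $\beta$ to $\bar\beta$ on which $U<0$. Lemma 2.2.1 supplies one for small $\rho$. The next lemma shows that it survives as $\rho$ grows, whatever $\sigma$ is.

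**Lemma 2.3.1.** *Let $x=\frac12$ and $0<\rho<\frac12$. There is a path from $\beta$ to the real axis which, apart from its initial point, lies in $\{\operatorname{Re}\xi<b,\ U<0\}$.*

*Proof.* Fix $\sigma$, and call $\rho$ *good* if such a path exists. By Lemma 2.2.1, all sufficiently small $\rho$ are good.

We first compute the dependence on $\rho$. Treating $\beta$ and $\bar\beta$ as independent variables, we have
$$\partial_\beta\log\frac{R(\xi)}{R(\lambda)}=\frac{\xi-\lambda}{2(\xi-\beta)(\lambda-\beta)},$$
and similarly for $\bar\beta$. So $R\,\partial_\rho Y$ is a polynomial in $\xi$ of degree at most one. By (P1), it equals $(\xi-b)\partial_\rho X-\partial_\rho K=2$. Since $Y(\beta)=0$, it follows that
$$\partial_\rho U=2\operatorname{Re}\operatorname{arsinh}\frac{\xi-b}a<0\qquad\text{when }\operatorname{Re}\xi<b.\tag{2.5}$$
The term $\langle\log|\xi-\lambda|\rangle$ does not depend on $\rho$, so this monotonicity also holds on $I$.

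Fix $\rho^*\in(0,\frac12)$, with branch point $b^*+ia^*$. By (P4), there is a small $r>0$ with the following two properties for all $\rho$ near $\rho^*$. First, $U_\rho<0$ on the radius from $\beta_\rho$ to $e_\rho=\beta_\rho+re^{-5\pi i/6}$, except at $\beta_\rho$. Second, the points of the left semicircle $|\xi-\beta_\rho|=r$ at which $U_\rho<0$ form one arc containing $e_\rho$.

Hence $\rho$ is good exactly when $e_\rho$ can be joined to $\mathbb R$ within $\{\operatorname{Re}\xi<b_\rho,\ U_\rho<0\}$. Such a path can be taken in the closed upper half-plane and outside the open disc $|\xi-\beta_\rho|<r$. By upper semicontinuity, the good values form an open set.

It remains to show that $\rho^*$ is good if all smaller $\rho$ are. By (P1)–(P3), there is a small $\delta>0$ such that, for $\rho$ close to $\rho^*$, the following hold in the strip $b^*-\delta\le\operatorname{Re}\xi<b_\rho$:

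- $U_\rho>0$ where $\operatorname{Im}\xi\ge a^*+r/2$;
- $\partial U_\rho/\partial\operatorname{Re}\xi>0$ where $0\le\operatorname{Im}\xi\le a^*-r/2$;
- the part of the strip between these two heights lies in the disc.

Take $\rho<\rho^*$ close to $\rho^*$, with a path from $e_\rho$ as above. Move each point $\xi$ of the path to $\min(\operatorname{Re}\xi,\,b^*-\delta)+i\operatorname{Im}\xi$. Only points of the second kind are moved, and moving them decreases $U_\rho$.

The new path lies to the left of $b_{\rho'}$ for every $\rho'\in[\rho,\rho^*]$. By (2.5), $U_{\rho^*}\le U_\rho<0$ on it. Its initial point $e_\rho$ is close to $e_{\rho^*}$, so $\rho^*$ is good. □

Now consider a sequence $(\sigma_n,x_n,\rho_n)$ with $\epsilon_n=o(\rho_n^{2/3})$. Pass to a subsequence such that $\sigma_n\to\sigma$ and $\rho_n\to\rho\in[0,\frac12]$. If $\rho>0$, let $\mathsf M$ and $\mathsf U$ belong to $(\sigma,\frac12,\rho)$. If $\rho=0$, let them be the limits from Lemma 2.2.1. In all cases $\mathsf M_n\to\mathsf M$ near $\pm i$, with $\mathsf M(i)\neq0$ and $-\frac\pi2\le\arg\mathsf M(i)<\frac\pi2$.

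**Proposition 2.3.2.** *There are piecewise smooth contours $\gamma_-,\gamma_0,\gamma_+$ in the $u$-plane, independent of $n$, with the following properties.*

(i) *They join $-i$ to $i$, are symmetric about $\mathbb R$, and are ordered from left to right. They are bounded, except that for $\rho<\frac12$ the contour $\gamma_-$ consists of the left sides of the two slits.*

(ii) *For large $n$, the rescaled segment $I$ lies between $\gamma_-$ and $\gamma_+$ and stays away from $\pm i$.*

(iii) *Near $i$, they lie in the open sectors where the limiting value of $\arg\Phi$ is within $\frac\pi2$ of $-2\pi$, $-\pi$ and $0$, respectively.*

(iv) *Outside any fixed small discs about $\pm i$, there is $c>0$ such that, for large $n$, $\mathsf U_n\ge c$ on $\gamma_\pm$ and $\mathsf U_n\le-c$ on $\gamma_0$.*

*Proof.* We describe the upper halves of the contours.

For $\gamma_+$, follow the curve from $i$ on which $\Theta=\int_i^u\sqrt{1+u^2}\,du$ is real and increasing. With $u=\sinh(\theta_1+i\theta_2)$, this is the curve
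$$\cosh2\theta_1=\frac{\pi-2\theta_2}{\sin2\theta_2},\qquad\theta_1>0,\quad0<\theta_2<\tfrac\pi2 .$$
It leaves $i$ at angle $-\frac\pi6$, stays in the open first quadrant, and is asymptotic to the positive real axis. On it, $d\mathsf U=\operatorname{Re}\mathsf M\,d\Theta>0$, by Lemma 2.1.1 or Lemma 2.2.1. Since $\mathsf U\to+\infty$ as $\operatorname{Re}u\to+\infty$ with $|\operatorname{Im}u|\le1$, we can close the curve to $\mathbb R$ by a distant vertical segment.

If $\rho<\frac12$, we take $\gamma_0$ from Lemma 2.2.1 or Lemma 2.3.1. In the latter case we may choose it simple and polygonal, starting along the radius used there.

If $\rho=\frac12$, then $b=0$ and $a\ge2$. Direct integration gives
$$U(\xi)=\Big\langle\operatorname{Re}\varrho+\tfrac12\log\Big|\frac{1-\varrho}{1+\varrho}\Big|\Big\rangle,\qquad \varrho=\frac{R(\xi)}{R(\lambda)}.$$
(For $\sigma$ concentrated on $\pm i$, compare [8].) On the open segment from $\bar\beta$ to $\beta$, we have $0<\varrho\le2/\sqrt3$. The averaged expression is negative for $\varrho\le1$ and increases for $\varrho>1$. At $\varrho=2/\sqrt3$ it equals $2/\sqrt3-\log(2+\sqrt3)<0$. So we take $\gamma_0=[-i,i]$. Since $\mathsf U(-\bar u)=\mathsf U(u)$, we take for $\gamma_-$ the mirror image of $\gamma_+$.

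Properties (i)–(iii) follow from the construction and (P4). For (iv), note that $\mathsf U_n\to\mathsf U$ locally uniformly off the rescaled segment $I$. On that segment, truncating the logarithm shows that $\limsup\mathsf U_n(u_n)\le\mathsf U(u)$ whenever $u_n\to u$, which suffices for $\gamma_0$. The unbounded part of $\gamma_-$ is covered by (P2). □

# Chapter 3. Estimates for the number of roots

Suppose that $D_m(j_s;\tau)=0$ along a sequence of triples $(s,m,\tau)$ with $s\to\infty$ and $2\le m\le s$. We show that this is impossible, first when $m\to\infty$ and then when $m$ is constant.

Put $y=j_s$, $x=y/N$ and $\rho=m/N$. Let $\sigma$ be the normalized counting measure of the roots of $P$, so that $P'/P=NG$. By (1.1), $0<\epsilon=O(N^{-2/3})$ for large $s$.

## 3.1 Determinants of growing size

**Proposition 3.1.1.** *There is no such sequence with $m\to\infty$.*

*Proof.* Here $\epsilon=o(\rho^{2/3})$, so Proposition 2.3.2 applies along a subsequence.

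*Step 1: an interpolation problem.* Since $D_m(y;\tau)=0$, there is a polynomial $Q_1\neq0$ of degree less than $m$ with
$$\oint\xi^k\,Q_1(\xi)\frac{e^{y\xi}}{P(\xi)}\,d\xi=0\qquad(0\le k<m).$$
Let $Q_2$ be the polynomial of degree less than $N$ for which $(Q_1e^{y\xi}-Q_2)/P$ is entire. Then $\oint\xi^kQ_2/P\,d\xi=0$ for $k<m$, so $\deg Q_2<N-m$. Put $F_1=Q_1e^{y\xi/2}$ and $F_2=Q_2e^{-y\xi/2}$. Then $(F_1-F_2)/P$ is entire.

*Step 2: normalization.* On $\mathcal D$, define
$$\psi_-=e^{-NH/2},\qquad\psi_+=\frac{P}{P(\beta)}\,e^{NH/2},\qquad E=\frac{\psi_+}{\psi_-}.$$
Then $|E|=e^{NU}=e^{m\mathsf U}$ and $\psi_\pm'/\psi_\pm=\frac N2(G\pm Y)$. Both functions $\psi_\pm$ equal $1$ at $\beta$, and $Y$ changes sign across the slits. So $\psi_+$ and $\psi_-$ are interchanged across the upper slit.

By (P1), the function equal to $\psi_+$ on the right and $\psi_-$ on the left has logarithmic derivative $y/2+m/\xi+O(\xi^{-2})$. It is therefore single-valued near infinity, and asymptotic to a nonzero multiple of $\xi^me^{y\xi/2}$. In the same way, the other pair behaves like $\xi^{N-m}e^{-y\xi/2}$. Hence the interchange also holds across the lower slit. In particular, $E(\bar\beta)=1$ and $E(\bar\xi)=\overline{E(\xi)}$.

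Define a row vector $\mathbf S=(S_1,S_2)$ on $\mathcal D$ as follows.

| Region | $S_1$ | $S_2$ |
|---|---|---|
| left of $\gamma_-$ (empty if $\gamma_-$ runs along the slits) | $-F_2/\psi_+$ | $F_1/\psi_-$ |
| between $\gamma_-$ and $\gamma_0$ | $(F_1-F_2)/\psi_+$ | $F_1/\psi_-$ |
| between $\gamma_0$ and $\gamma_+$ | $(F_1-F_2)/\psi_+$ | $F_2/\psi_-$ |
| right of $\gamma_+$ | $F_1/\psi_+$ | $F_2/\psi_-$ |

By Proposition 2.3.2(ii), $\mathbf S$ is holomorphic in each region. The degree bounds give $\mathbf S=O(1/u)$ at infinity. When the second region is unbounded, we use that $S_1=E^{-1}S_2-F_2/\psi_+$ there, and that $E^{-1}$ is bounded near infinity on the left.

The jumps of $\mathbf S$ are these:

- across $\gamma_\pm$, the entry $S_1$ changes by $\pm E^{-1}S_2$;
- across $\gamma_0$, the entry $S_2$ changes by $\pm ES_1$;
- across the slits, from right to left, $(S_1,S_2)$ becomes $(-S_2,S_1)$.

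When $\gamma_-$ runs along the slits, the two jumps are applied in succession. By Proposition 2.3.2(iv), the jumps on the three contours are $O(e^{-cm})$ outside small discs about $\pm i$.

*Step 3: model solutions.* Let $z=(u-i)/(u+i)$, with $0<\arg z<2\pi$ on the slit plane. The matrix
$$\mathbf N=\begin{pmatrix}z^{-1/4}&0\\0&z^{1/4}\end{pmatrix}\begin{pmatrix}1&-i\\1&i\end{pmatrix}$$
has rows with the required jump across the slits. It is bounded, with bounded inverse, away from $\pm i$.

In a small fixed disc about $i$, define a conformal coordinate $\zeta$ by
$$N\Phi=-\tfrac43\zeta^{3/2},\qquad\arg\zeta=\tfrac23(\arg\Phi+\pi).$$
On the boundary circle, $|\zeta|^{3/2}$ is of order $m$. The contours $\gamma_-,\gamma_0,\gamma_+$ cross the circle with $\arg\zeta$ in $(-\pi,-\frac\pi3)$, $(-\frac\pi3,\frac\pi3)$ and $(\frac\pi3,\pi)$, respectively. On the slit circle, $\arg\zeta$ stays in a compact subset of $(-\frac{5\pi}3,\frac{5\pi}3)$.

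With $\varpi=e^{2\pi i/3}$, put
$$g_1(\zeta)=-\varpi\operatorname{Ai}(\varpi\zeta),\qquad g_2(\zeta)=\varpi^{-1}\operatorname{Ai}(\varpi^{-1}\zeta).$$
Then $g_1-g_2=\operatorname{Ai}$ [12, §9.2]. Form a $2\times2$ matrix $\mathbf A$ from the table above, replacing $\psi_\pm$ by $e^{\pm N\Phi/2}$. In the first row replace $F_k$ by $2\sqrt\pi\,g_k$, and in the second by $-2\sqrt\pi\,g_k'$.

The rows of $\mathbf A$ have the same jumps as $\mathbf S$, and $\det\mathbf A$ is a nonzero constant. In each region, the argument of each Airy function used stays away from the negative axis. The standard asymptotics [12, §9.7] therefore give, on the circle,
$$\mathbf A=\begin{pmatrix}\zeta^{-1/4}&0\\0&\zeta^{1/4}\end{pmatrix}\begin{pmatrix}1&-i\\1&i\end{pmatrix}\big(\mathrm{Id}+O(1/m)\big).$$
The function $\zeta^{1/4}/z^{1/4}$ is holomorphic and nonzero in the disc. So
$$\mathbf L=\operatorname{diag}\big(\zeta^{1/4}/z^{1/4},\ z^{1/4}/\zeta^{1/4}\big)\,\mathbf A$$
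has the same jumps, and $\mathbf L=\mathbf N(\mathrm{Id}+O(1/m))$ on the circle.

In the disc about $-i$, let $\mathbf L$ be $\overline{\mathbf L(\bar u)}$ with its rows exchanged. This has the same two properties, because $\overline{\mathbf N(\bar u)}$ is $\mathbf N(u)$ with its rows exchanged.

*Step 4: conclusion.* Put $\mathbf T=\mathbf S\mathbf L^{-1}$ in the two discs and $\mathbf T=\mathbf S\mathbf N^{-1}$ outside. Inside the discs, $\mathbf T$ is bounded and has no jumps, so it is holomorphic there.

Let $\Sigma$ be the union of the two circles and the parts of the three contours outside them. Then $\mathbf T$ is holomorphic off $\Sigma$, has bounded boundary values $\mathbf T_\pm$, and is $O(1/u)$ at infinity. On $\Sigma$, we have $\mathbf T_+=\mathbf T_-\mathbf J$ with $\|\mathbf J-\mathrm{Id}\|_\infty=O(1/m)$.

Hence $\mathbf T$ is the Cauchy transform of $\mathbf T_-(\mathbf J-\mathrm{Id})$. The boundary Cauchy operator is bounded on $L^2$ of a finite union of piecewise smooth arcs and rays [4], and $\Sigma$ is fixed. Thus $\|\mathbf T_-\|_2\le O(1/m)\|\mathbf T_-\|_2$. For large $m$, this gives $\mathbf T=0$, and so $Q_1=0$, a contradiction. □

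## 3.2 Determinants of fixed size

**Proposition 3.2.1.** *There is no such sequence with $m\ge2$ constant.*

*Proof.* The weight $w=e^{y\xi}/P$ satisfies $w'/w=N(x-G)$. Pass to a subsequence on which $\sigma$ converges. We choose a real center $c$, put $\kappa=-G'(c)$, and choose a scale $\eta$.

Suppose first that the limit of $\sigma$ is not concentrated on $\pm i$. Then the limiting $G$ exceeds $\frac12$ at $1$ and has negative derivative on $[1,\infty)$. Let $c>1$ solve $G(c)=x$. Then $\lim\kappa>0$, and we take $\eta=(N\kappa)^{-1/2}$.

Suppose next that $\sigma$ concentrates on $\pm i$, so that $G\to\xi/(\xi^2+1)$. Then $G$ has a local maximum at a point $\xi_*\to1$, with $G''(\xi_*)\to-\frac12$ and $G(\xi_*)\ge G(1)\ge\frac12$. By (1.1), along a subsequence,
$$(4N^2)^{1/3}\big(G(\xi_*)-x\big)\to t\in[\iota,\infty].$$
There are two cases.

- If $t=\infty$, let $c$ be the nearest solution of $G(c)=x$ to the right of $\xi_*$. Then $c\to1$ and $\kappa\sim(G(\xi_*)-x)^{1/2}$, so $N\kappa^3\to\infty$. Take $\eta=(N\kappa)^{-1/2}$.
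- If $t<\infty$, take $c=\xi_*$ and $\eta=(4/N)^{1/3}$.

In all cases,
$$\log\frac{w(c+h)}{w(c)}=N\Big[(x-G(c))h+\tfrac12\kappa h^2-\tfrac16G''(c)h^3+O(h^4)\Big].$$
On the segments $h=re^{\pm i\pi/3}$, $0\le r\le r_0$, with $r_0$ small and fixed, the real part is at most
$$N\big[\,|x-G(c)|\,r-c_1(\kappa r^2+r^3)\big]$$
for some $c_1>0$.

Continue the two segments vertically to infinity. For large $s$, these rays lie in $\operatorname{Re}\xi\ge1$, where each $|\xi^2+\tau_k^2|$ increases with $|\operatorname{Im}\xi|$. So $|w(\xi)/w(c)|=O(e^{-c_2N}|\xi|^{-2m})$ on them, for some $c_2>0$. For moments of order at most $2m-2$, the closed contour may be deformed to this one.

Substitute $h=\eta\zeta$. By dominated convergence, these moments of $w(c+\eta\zeta)/w(c)$ converge. The limiting weight is $e^{\zeta^3/3-t\zeta}$ in the case $t<\infty$, and $e^{\zeta^2/2}$ in the other cases. An affine substitution changes a Hankel determinant only by a nonzero factor, so the limiting determinant of size $m$ must vanish.

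For the first weight, this contradicts Lemma 1.3.3. For the second, rotating the contour to the imaginary axis gives a positive Gaussian weight, whose Hankel determinants are nonzero. □

## 3.3 The sharp bound

**Theorem 3.3.1.** *There is $s_0\ge2$ such that the following holds for all $s\ge s_0$ and $\tau\in[0,1]^s$. Every nonzero $g\in\mathcal E_\tau$ has at most $2s-1$ roots, counted with multiplicity, in any closed interval of length less than $j_s$. If $\tau\neq(1,\dots,1)$, the same holds for length $j_s$.*

*Proof.* By Propositions 3.1.1 and 3.2.1, there is $s_0$ such that $D_m(j_s;\tau)\neq0$ for all $s\ge s_0$, $2\le m\le s$ and $\tau\in[0,1]^s$.

Let $\ell$ be one of the stated lengths. By Lemma 1.3.2, none of $D_1,\dots,D_N$ vanishes on $(0,\ell]$. By continuity, none vanishes on $[\delta,\ell+\delta]$ for some $\delta>0$. The claim follows from Theorem 1.3.1 and the translation invariance of $\mathcal E_\tau$. □

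# Chapter 4. Injectivity

## 4.1 Necessary and sufficient condition

We first show that the bound is attained by frequencies clustered at the edges of the band. This holds for every $s$.

**Lemma 4.1.1.** *If $\ell>j_s$, there are distinct $\tau_1,\dots,\tau_s\in(0,1]$ and a nonzero $g\in\mathcal E_\tau$ with $2s$ distinct roots in $[0,\ell]$.*

*Proof.* By Lemma 1.3.2(iii) and continuity, we can choose distinct $\tau_k$ close to $1$ such that $f$ takes both signs on $(0,\ell)$. The real function
$$\frac{\det\big(f^{(N-l)}(y_k)\big)_{k,l=1}^N}{\prod_{k<l}(y_l-y_k)}$$
extends continuously to coinciding points. At $(0,\dots,0,y)$, it is a fixed nonzero multiple of $f(y)/y^{N-1}$. It therefore takes both signs on the convex set $0\le y_1<\dots<y_N\le\ell$, and so it vanishes somewhere in that set. □

**Theorem 4.1.2.** *Let $s\ge s_0$ and $\Lambda,\Omega>0$. The following are equivalent.*

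(1) *$2\pi\Lambda\Omega\le j_s$.*

(2) *For every mirrored set $V\subset[-\Omega,\Omega]$ of $2s$ frequencies, $\phi_V$ is injective on $S_{[0,\Lambda],s}$.*

(3) *For every such $V$, the measurements of the complete graph on $V$ determine $[\mu]$ for all $\mu\in S_{[0,\Lambda],s}$.*

(4) *Any $s$ distinct frequencies in $(0,\Omega]$ determine every real measure in $S_{[0,\Lambda],s}$ through its Fourier samples.*

*With fewer than $2s$ frequencies, neither $\phi_V$ nor any graph on $V$ determines $[\mu]$ for all $\mu\in S_{[0,\Lambda],s}$.*

*Proof.* Put $\tau_k=v_k/\Omega$ and $y=2\pi\Omega t$. The functions $e^{-2\pi ivt}$, $v\in V$, become a basis of $\mathcal E_\tau$, and $[0,\Lambda]$ becomes $[0,2\pi\Lambda\Omega]$.

Assume (1). The $\tau_k$ are distinct, so $\tau\neq(1,\dots,1)$. By Theorem 3.3.1, the matrix $(e^{-2\pi ivt_k})$ is invertible for any $2s$ distinct points $t_k\in[0,\Lambda]$. A difference of two signals is supported on $2s$ such points, which gives (2).

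Statement (2) implies (4), by conjugate symmetry. It also implies (3). Indeed, the measurements of the complete graph give all products $\widehat\mu(v)\overline{\widehat\mu(w)}$, and hence $\phi_V\mu$ up to a unimodular factor.

Assume that (1) fails. By Lemma 4.1.1, the above matrix is singular for some $V$ and some $2s$ distinct points. So a nonzero measure on these points lies in the kernel of $\phi_V$. Since $V$ is mirrored, its real and imaginary parts also lie in the kernel, and we may take it to be real.

Write this measure as $\mu-\nu$, where $\mu$ and $\nu$ are real, have disjoint supports, and have at most $s$ atoms each. Then $\phi_V\mu=\phi_V\nu$ and $[\mu]\neq[\nu]$. Thus (2), (3) and (4) all fail.

If $|V|<2s$, any $2s$ points carry a nonzero complex measure in the kernel of $\phi_V$. The same splitting proves the last claim. □

**Remark.** The complete graph is used only to recover a vector in $\mathbb C^{2s}$ up to a unimodular factor. Bodmann and Hammen [3] do this in $\mathbb C^d$ with $4d-4$ intensities. Under (1), and for $s\ge s_0$, one fixed family of $8s-4$ linear combinations of the samples therefore gives phase retrieval for every mirrored placement.

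## 4.2 Conclusion and future work

For large $s$, the placement of $2s$ mirrored frequencies is irrelevant to injectivity exactly up to
$$\Lambda\Omega=\frac{j_s}{2\pi}=\frac{s+1.8557\ldots\,s^{1/3}+O(1)}{2\pi}.$$
Immediately beyond this value, placements clustered at $\pm\Omega$ fail.

Two questions remain open. First, $s_0$ comes from a compactness argument, and we expect Theorem 4.1.2 to hold for every $s\ge2$. Second, we have not treated complex measures sampled on sets that are not mirrored. Lemma 4.1.1 shows that the threshold over all placements is at most $j_s/2\pi$. However, Theorem 1.3.1 requires a real function space, so our proof of sufficiency does not extend to that case.
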